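\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\tree}{\mathbb{T}}
\newcommand{\leaves}{\mathscr{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diag}{diag}

\title{An exponential error law for maximum likelihood gene trees below the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood supertree methods usually postulate that the probability of a wrong gene tree decays exponentially with its distance from the true tree.
We ask whether sequence evolution produces such a law, and for which distance.
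We consider any known reversible substitution model with positive rates, on a tree whose branch lengths lie in a fixed interval of positive numbers below the Kesten--Stigum threshold.
For $n$ species and $\ell\ge Cn\log n$ sites, we prove that unconstrained maximum likelihood returns each wrong topology with probability $\exp(-\Theta(\ell d))$, where $d$ is its tree bisection and reconnection (TBR) distance from the true topology.
The constants do not depend on $n$, and this rules out the Robinson--Foulds and nearest neighbor interchange distances.
The proof determines, up to such constants, the Bhattacharyya divergence between the site patterns of the true tree and those of any other tree with any branch lengths.
For genes that satisfy these conditions and share the species topology, we deduce that the TBR supertree has the optimal error exponent up to a constant factor, even among methods that see all the sequences.
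The Robinson--Foulds supertree can lose a factor proportional to the number of species.
\end{abstract}

\section{Introduction}

Large phylogenies are often assembled from gene trees on overlapping sets of species.
Each of these trees is estimated from a finite alignment, so the trees can disagree even when all genes have the same history.
A supertree method must decide which disagreements are easily explained by estimation error and which are not.
For this it needs a model of how gene trees go wrong.

The standard choice is the \emph{exponential model} of \citet{steel2008}, in which a topology $\tau'$ is observed with probability proportional to $\exp(-\beta\,\mathrm{dist}(\tau,\tau'))$ when the truth is $\tau$.
The maximum likelihood (ML) supertree then minimizes a weighted sum of distances to the gene trees, apart from normalizing constants \citep{bryant2009}.
The Robinson--Foulds (RF) distance is commonly used \citep{bansal2010,akanni2014}.
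\citet{whidden2014} used the rooted subtree prune and regraft (SPR) distance, with lateral transfer in mind.
\citet{dinh2021} brought branch lengths into the model through the BHV distance \citep{billera2001} and obtained a convergence rate for the ML supertree.
In this literature the error model is assumed rather than derived.
\citet{steel2008} raised the question of its realism and of the choice of metric, and \citet{dinh2021} called for error models that reflect the finite length of the sequences.

On a fixed number of species, all metrics on topologies are equivalent up to constants.
To tell them apart, we need estimates that are uniform in the number of species, and few are available.
The lower bound on the Kullback--Leibler (KL) divergence in \citet{dinh2018} has constants that depend on the tree.
\citet{steel2006} treat random pairs of trees, which are very far apart.
\citet{clancy2025} bound the curvature of the expected log-likelihood near the truth, for two states, a fixed topology and sufficiently short branches.
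The closest result is due to \citet{roch2017}.
For symmetric substitution models, they show that the error in testing one tree against another is exponentially small in a combinatorial ``blow-up distance''.
Both trees must have their branch lengths in a fixed finite grid below the Kesten--Stigum threshold.
Their bound therefore applies to ML restricted to that grid, and does not measure small changes in branch lengths.

In this paper, we derive the exponential model from sequence evolution, up to constant factors in the exponent, and identify its metric.
We allow any known reversible model with positive rates, and require the true branch lengths to lie in an interval $[f,g]$, with $f>0$ and $g$ below the Kesten--Stigum threshold.
The competing tree is arbitrary.
We show that the divergence between the two trees is comparable to the number of rearranged branches plus a truncated squared error in the lengths of the others (Theorem~\ref{thm:info}).
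With $\ell\ge Cn\log n$ sites on $n$ species, it follows that the ML gene tree obeys an exponential law in the tree bisection and reconnection (TBR) distance, with $\beta$ of order $\ell$ (Theorem~\ref{thm:law}).
For two symmetric states, the law fails at the threshold and beyond it.
When such genes share the species topology, the TBR supertree attains the best possible error exponent up to a constant factor, and the RF supertree need not (Theorems~\ref{thm:super} and~\ref{thm:rf}).

\section{Mathematical framework}

A \emph{topology} is an unrooted binary tree $\tau$ with $n\ge4$ labeled leaves, and $\tau|_{\leaves}$ is its restriction to a set $\leaves$ of leaves.
A \emph{cherry} is a pair of leaves with a common neighbor.
A \emph{tree} $\tree=(\tau,t)$ has in addition a length $t_e\in[0,\infty]$ on each edge $e$.

A TBR move deletes an edge, suppresses the vertices of degree two, and joins the two pieces by a new edge at arbitrary positions.
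We write $d(\tau,\tau')$ for the least number of TBR moves from $\tau$ to $\tau'$.
An \emph{agreement forest} of $\tau$ and $\tau'$ is a partition of the leaves such that the two topologies have the same restriction to each block, and the blocks span vertex-disjoint subtrees in each topology.
\citet{allen2001} proved that the least number of blocks in an agreement forest is $d(\tau,\tau')+1$.
They also showed that the unrooted SPR distance lies between $d$ and $2d$.

To include branch lengths, we use a weighted form of the blow-up distance of \citet{roch2017}.
A \emph{matching} is a bijection $\phi$ from the vertices of $\tau$ to those of $\tau'$ that fixes the leaves.
An edge $e=uv$ of $\tau$ is \emph{kept} if $\phi(e)=\phi(u)\phi(v)$ is an edge of $\tau'$, and is \emph{lost} otherwise.
With the convention $\infty-\infty=0$, define
\[
\rho(\tree,\tree')=\min_{\phi}\Big[\#\{\text{lost edges}\}+\sum_{e\text{ kept}}\min\{1,(t_e-t'_{\phi(e)})^2\}\Big].
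\]
If $\rho(\tree,\tree')<1$, the topologies agree and $\rho$ is the squared Euclidean distance between the branch lengths, which is the squared BHV distance.

\begin{Assumption}[Substitution model]
Sites evolve independently under a known rate matrix $Q$ on $q\ge2$ states.
The matrix $Q$ has positive off-diagonal entries and is reversible with respect to its stationary distribution $\pi$.
\label{as:model}
\end{Assumption}

This is the general time-reversible model with positive rates.
Let $M_t=e^{tQ}$ and $K_t(i,j)=M_t(i,j)/\pi(j)$, with $K_\infty\equiv1$.
At one site, the states $(X_v)$ at the vertices of $\tree$ have the law
\begin{equation}
\prod_{v}\pi(x_v)\prod_{e=uv}K_{t_e}(x_u,x_v).
\label{eq:joint}
\end{equation}
The states at the leaves form the \emph{site pattern}, whose law is denoted by $P_{\tree}$.
The Bhattacharyya divergence between two trees is
\[
D(\tree,\tree')=-\log\sum_x\sqrt{P_{\tree}(x)P_{\tree'}(x)}.
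\]
By Jensen's inequality, $2D$ is at most the KL divergence $\KL(P,P')=\sum P\log(P/P')$ between the two laws, taken in either order.

Given $\ell$ sites, the \emph{ML gene tree} $\hat\tree=(\hat\tau,\hat t)$ maximizes the likelihood over all topologies and all branch lengths in $[0,\infty]$.
A maximizer exists by compactness.
Ties are broken by any fixed rule, which may be randomized.

Let $\lambda$ be the smallest positive eigenvalue of $-Q$.
The \emph{Kesten--Stigum threshold} is $g^*=(\log2)/(2\lambda)$.

\begin{Assumption}[Branch lengths]
We fix $0<f\le g<g^*$.
The tree that generates the data is \emph{regular}, meaning that all its branch lengths lie in $[f,g]$.
\label{as:lengths}
\end{Assumption}

For the Jukes--Cantor model, $g^*$ is about $0.26$ expected substitutions per site on each branch.
The estimator does not use $f$ or $g$.

Both assumptions are in force unless we say otherwise.
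The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $Q$, $f$ and $g$.
Those without subscripts may change from line to line.
None depends on the number of species or the shape of a tree.

\begin{thm}
Under Assumptions~\ref{as:model} and~\ref{as:lengths}, for every regular tree $\tree=(\tau,t)$ and every tree $\tree'=(\tau',t')$ on the same leaves,
\[
c\,\rho(\tree,\tree')\le 2D(\tree,\tree')\le \KL(P_{\tree'},P_{\tree})\le C\rho(\tree,\tree').
\]
In particular, the infimum of either divergence over $t'$ lies between $c\,d(\tau,\tau')$ and $C\,d(\tau,\tau')$.
\label{thm:info}
\end{thm}

\begin{thm}
Under Assumptions~\ref{as:model} and~\ref{as:lengths}, there is a constant $C_1$ with the following properties.
Let $\hat\tree$ be the ML gene tree of $\ell$ sites generated on a regular tree $\tree=(\tau,t)$ with $n$ leaves.
\begin{itemize}
\item[(a)] If $\ell\ge C_1n\log n$, then $\PP(\hat\tau\ne\tau)\le e^{-c\ell}$, and every topology $\tau'\neq\tau$ satisfies
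\[
e^{-C\ell\,d(\tau,\tau')}\le\PP(\hat\tau=\tau')\le e^{-c\ell\,d(\tau,\tau')}.
\]
\item[(b)] If $\ell\ge C_1\log n$ and $s_0=C_1n(\log\ell)/\ell$, then
\[
\PP\big(\rho(\tree,\hat\tree)\ge s\big)\le e^{-c\ell s}\qquad\forall s\ge s_0.
\]
Moreover, every regular tree $\tree'$ with $\rho(\tree,\tree')\ge4s_0$ satisfies
\[
e^{-C\ell\rho(\tree,\tree')}\le\PP\big(\rho(\tree',\hat\tree)<s_0\big)\le e^{-c\ell\rho(\tree,\tree')}.
\]
\end{itemize}
\label{thm:law}
\end{thm}

Part (a) has the form of the model of \citet{steel2008}.
Part (b) is its counterpart for trees with branch lengths, the setting of \citet{dinh2021}.
It shows that the exponent is quadratic in the BHV distance near the true tree, and counts rearranged branches across topologies.

\begin{Remark}
Any metric for which part (a) holds uniformly in $n$, with some $\beta(n,\ell)$ in place of $\ell$, must be within constant factors of a multiple of $d$.
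The SPR distance qualifies.
The RF and nearest neighbor interchange (NNI) distances do not.
Indeed, start from the caterpillar with leaf order $1,\dots,n$.
An NNI neighbor and the caterpillar $2,\dots,n,1$ are both at TBR distance one.
Their RF distances are $2$ and $2(n-3)$, and their NNI distances are $1$ and at least $n-3$.
The same example separates $\rho$ from the BHV distance.
With all lengths equal to $f$, both values of $\rho$ lie in $[1,6]$ by Lemma~\ref{lem:rho}, while the BHV distances are at most $2f$ and at least $f\sqrt{n-3}$.
\label{rem:metric}
\end{Remark}

\section{The error law of maximum likelihood gene trees}

The main work is the lower bound in Theorem~\ref{thm:info}.
The idea is to find many small places where two trees differ, and to let each contribute a fixed amount of divergence.
These places may overlap heavily in the competing tree, so their contributions are not independent.
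We therefore reveal them one at a time, and compare the trees through algebraic features that survive conditioning on whatever has been revealed.
For topologies the feature is the rank of a matrix (Section~\ref{sec:top}).
For branch lengths it is a cross-ratio (Section~\ref{sec:len}).

\subsection{Preliminary estimates}

Put $\kappa=1/\min_i\pi(i)$ and $\varepsilon=\min_{i,j}K_f(i,j)>0$.
Since $K_{s+t}=M_sK_t$,
\begin{equation}
K_t\le\kappa\quad\forall t\ge0,\qquad K_t\ge\varepsilon\quad\forall t\ge f.
\label{eq:K}
\end{equation}
We call a square matrix \emph{well conditioned} if it and its inverse have norm at most $C$.
The matrices $M_t$ with $t\le g$ are examples.

\begin{Lemma}
Let $d=d(\tau,\tau')$.
\begin{itemize}
\item[(a)] Every matching loses at least $d$ edges, and some matching loses at most $6d$.
Hence $\rho(\tree,\tree')\ge d$, and if $\tree$ is regular, some regular $\tree'$ with topology $\tau'$ has $\rho(\tree,\tree')\le6d$.
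\item[(b)] The function $\sqrt\rho$ is symmetric and satisfies the triangle inequality.
\item[(c)] At most $(2n)^{3j}$ topologies are at TBR distance $j$ from $\tau$.
\end{itemize}
\label{lem:rho}
\end{Lemma}

\begin{proof}
(a) If $m$ edges are lost, the kept edges form a spanning forest with $m+1$ components, common to both topologies.
The nonempty leaf sets of the components form an agreement forest, so $m\ge d$.
For one TBR move, reuse the suppressed vertices as the endpoints of the new edge.
The only edges that can be lost are the four adjacent to the deleted edge and the two that are subdivided.
Composing $d$ such matchings loses at most $6d$ edges.
To construct $\tree'$, copy the lengths of the kept edges and give the other edges length $f$.

(b) Put all trees on one vertex set.
Encode a tree by the array that assigns to each pair of vertices its edge length, or a symbol $*$ if the pair is not an edge.
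Let two lengths be at distance $\min\{1,|t-t'|\}$, and let each length be at distance $1/\sqrt2$ from $*$.
This is a metric on the entries.
All trees have the same number of edges, so $\sqrt\rho$ is the $L^2$ distance between arrays, minimized over permutations of the internal vertices.
These permutations act by isometries.

(c) A move is specified by at most three edges, with fewer than $2n$ choices for each.
\end{proof}

\begin{Lemma}[Sequential comparison]
Let $Z_1,\dots,Z_m$ be finitely valued, possibly randomized, functions of the site pattern.
Suppose that for every $j$, and every value of $(Z_1,\dots,Z_{j-1})$ that is possible under both $\tree$ and $\tree'$, the two conditional laws of $Z_j$ are at $L^1$ distance at least $\eta_j$.
Then $D(\tree,\tree')\ge\frac18\sum_j\eta_j^2$.
\label{lem:chain}
\end{Lemma}

\begin{proof}
Let $B=\sum\sqrt{pp'}$ be the affinity of two laws $p,p'$.
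By the Cauchy--Schwarz inequality, $B$ cannot decrease when the same Markov kernel is applied to both laws.
The same inequality gives $\|p-p'\|_1^2\le4(1-B^2)$, so $B\le\exp(-\|p-p'\|_1^2/8)$.
Therefore
\[
e^{-D(\tree,\tree')}\le\sum_{z_1,\dots,z_m}\prod_{j=1}^m\sqrt{\PP_{\tree}(z_j\mid z_1,\dots,z_{j-1})\,\PP_{\tree'}(z_j\mid z_1,\dots,z_{j-1})}\le\prod_{j=1}^m e^{-\eta_j^2/8},
\]
where we sum over $z_m$ first, then over $z_{m-1}$, and so on.
\end{proof}

\subsection{Ancestral reconstruction}
\label{sec:anc}

Fix $\psi\in\RR^q$ with $Q\psi=-\lambda\psi$ and $\sum_i\pi(i)\psi(i)^2=1$.
A \emph{subalgebra} of $\RR^q$ is a subspace that contains the constants and is closed under pointwise products.
It consists of the functions that are constant on the blocks of some partition of the states.

Consider the smallest $Q$-invariant subalgebra containing $\psi$.
Every $M_t$ preserves it, so the probability of moving from a state $i$ into a given block depends only on the block of $i$.
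Recording blocks instead of states thus turns the model on every tree into another model that satisfies Assumption~\ref{as:model}, with the same $\lambda$.
This operation cannot increase $D$.
Sections~\ref{sec:anc}--\ref{sec:len} serve only to bound $D$ from below, so in these sections we may assume that
\begin{equation}
\text{$\RR^q$ is the only $Q$-invariant subalgebra that contains $\psi$.}
\label{eq:min}
\end{equation}

It is classical that $\psi$ can be estimated at the root of a tree below the Kesten--Stigum threshold \citep{evans2000,mossel2003}.
Step 1 of the next proof recalls that argument.
We need to estimate every function of the root state, including eigenfunctions that decay too fast for a linear estimator.

\begin{Lemma}
There is an integer $r\ge4$, depending only on $Q$ and $g$, with the following property.
Consider a finite rooted tree with lengths in $[f,g]$ in which every vertex has at most two children.
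Suppose that the vertices with exactly one child have congruent depths modulo $r$.
Then there is a randomized function $Y\in\{1,\dots,q\}$ of the states at the childless vertices such that the matrix $A(i,y)=\PP(Y=y\mid X_{\mathrm{root}}=i)$ is well conditioned.
\label{lem:anc}
\end{Lemma}

We call $Y$ the \emph{reconstruction} at the root.

\begin{proof}
Choose $r\ge4$ with $2^{-(1-1/r)}e^{2\lambda g}<1$.
Say that $h\in\RR^q$ is \emph{estimable at $v$} if some function $S$ of the states at the childless descendants of $v$ satisfies $\EE[S\mid X_v]=h(X_v)$ and $\EE[S^2\mid X_v]\le C$.

\emph{Step 1: $\psi$ is estimable at every vertex $v$.}
Send a unit flow $w$ down from $v$, splitting it equally among the children of each vertex.
Write $t(u,x)$ for the length of the path from $u$ to $x$, and put
\[
S=\sum_{x\text{ childless}}w_xe^{\lambda t(v,x)}\psi(X_x).
\]
Then $\EE[S\mid X_v]=\psi(X_v)$.
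If $X_v\sim\pi$, we have $\EE[\psi(X_x)\psi(X_y)]=e^{-\lambda t(x,y)}$.
At $j$ levels below $v$, the flows sum to at most one, and each is at most $2\cdot2^{-j(1-1/r)}$.
Grouping the pairs $x,y$ by their last common ancestor $u$ gives
\[
\EE S^2\le\sum_u w_u^2e^{2\lambda t(v,u)}\le2\sum_{j\ge0}\big(2^{-(1-1/r)}e^{2\lambda g}\big)^j\le C.
\]
Conditioning on $X_v$ costs at most a factor $\kappa$.

\emph{Step 2: the indicator of each state is estimable at the root.}
If the root has one child, it suffices to treat that child, since $M_t$ is well conditioned.
Suppress the other vertices with one child, so that the lengths lie in $[f,2g]$.
Let $\omega$ be the number of partitions of the states, and truncate the resulting tree at depth $H=q(\omega+1)$.
Assign a list $\mathcal F_v$ of functions to each remaining vertex as follows.
A vertex that was childless before truncation gets the $q$ indicators.
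Any other vertex at depth $H$ gets $1$ and $\psi$.
A vertex with children $v_1,v_2$ at distances $t_1,t_2$ gets all products
\[
(M_{t_1}h_1)(M_{t_2}h_2),\qquad h_1\in\mathcal F_{v_1},\ h_2\in\mathcal F_{v_2}.
\]
The two subtrees of $v$ are independent given $X_v$, so the product of the estimators of $h_1$ and $h_2$ estimates this function.
As $H$ is a constant, every member of $\mathcal F_v$ is estimable at $v$.

Let $V_v$ be the span of $\mathcal F_v$.
We claim that $V_{\mathrm{root}}=\RR^q$.
Every $V_v$ contains $1$ and $\psi$, and $V_v\supseteq M_{t_j}V_{v_j}$ for both children.
Walk down from the root, always choosing a child whose space has the least dimension.
The dimension never increases along the walk, so the claim holds if we reach a vertex carrying the indicators.
Otherwise we take $H$ steps, and the dimension drops at fewer than $q$ of them.
Hence there are $\omega+1$ consecutive steps without a drop.
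If such a step starts at $v$, then
\[
V_v=M_{t_1}V_{v_1}=M_{t_2}V_{v_2},
\]
so $V_v$ is closed under products and is a subalgebra.
Two of these $\omega+1$ vertices carry the same subalgebra $V$, and then $V=M_sV$ for some $s>0$.
Since $Q$ is diagonalizable with real spectrum, it is a polynomial in $M_s$.
Thus $V$ is $Q$-invariant, and \eqref{eq:min} proves the claim.

There are finitely many shapes for the truncated tree and the types of its terminal vertices, and the lengths range over a compact set.
The matrix whose columns are the members of $\mathcal F_{\mathrm{root}}$ is continuous in the lengths and has rank $q$.
Its $q$th singular value is therefore at least $c$.
Each indicator is a combination of these columns with bounded coefficients, and so is estimable.

\emph{Step 3: rounding.}
We now have a random vector $U$ with $\EE[U_y\mid X_{\mathrm{root}}=i]=\mathbf 1\{i=y\}$ and bounded conditional second moments.
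After replacing $U_q$ by $1-\sum_{y<q}U_y$, its entries sum to one.
For a constant $R\ge1$ and $\theta=1/(q(R+1))$, output $y$ with probability
\[
\frac1q+\theta\Big(U_y-\frac1q\Big)\mathbf 1\{\|U\|_2\le R\}.
\]
Then $A=\frac{1-\theta}{q}\mathbf 1\mathbf 1^{\top}+\theta(I+E)$ with $\|E\|\le C/R$.
Take $R$ large enough that the operator norm of $E$ is at most $1/2$.
Then $x^{\top}Ax\ge\theta\|x\|_2^2/2$ for all $x$, so $A$ is well conditioned.
\end{proof}

In what follows, reconstructions are always designed for the regular tree $\tree$, and use independent randomness.
The same rules are applied to data from $\tree'$.

\subsection{Lower bound for topologies}
\label{sec:top}

A \emph{conflict} between topologies $\sigma$ and $\sigma'$ consists of four distinct leaves $a,a',b,b'$ such that the paths $aa'$ and $bb'$ are vertex-disjoint in $\sigma$ but meet in $\sigma'$.
It is \emph{short} if both paths have at most $38$ edges in $\sigma$.
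The two paths may be far from each other.
Packings of conflicts were related to the TBR distance by \citet{jones2021} and \citet{deen2022}.
We need a packing of linear size by short conflicts.
The proof uses nearby leaves as representatives of subtrees, as in \citet{erdos1999}.

\begin{Lemma}
If $\sigma$ and $\sigma'$ have no common cherry, they have at least $2^{-22}d(\sigma,\sigma')$ short conflicts with pairwise disjoint leaf sets.
\label{lem:conflicts}
\end{Lemma}

\begin{proof}
Write $d=d(\sigma,\sigma')$.
In this proof, distances between vertices count edges of $\sigma$.

Every matching loses a pendant edge of each cherry of $\sigma$, since otherwise that cherry would be common.
By Lemma~\ref{lem:rho}(a), $\sigma$ has at most $6d$ cherries.
Let $W_j$ be the set of vertices at distance at least $j$ from every leaf.
In the tree obtained by deleting the leaves, the vertices of degree one correspond to cherries, and those of degree three form $W_2$.
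Hence $|W_2|\le6d$.
For $j\ge2$, at least $2|W_{j+1}|$ edges meet $W_{j+1}$, and they form a forest with vertices in $W_j$.
Thus $|W_j|\ge2|W_{j+1}|$, and $|W_9|\le6d/2^7$.

Call an internal vertex $v$ \emph{deep} if some component of $\sigma-v$ contains no leaf of $\sigma$ within distance $18$ of $v$.
That component has $2^8$ vertices at distance $9$ from $v$, and they all lie in $W_9$.
Any vertex has at most $3\cdot2^8$ vertices at distance $9$.
The number of deep vertices is therefore at most $3|W_9|\le d/4$.

Take a maximal family of short conflicts with disjoint leaf sets, and let $m$ be its size.
Let $\Gamma$ consist of the deep vertices and the internal vertices within distance $18$ of a leaf used by the family.
Then $|\Gamma|\le d/4+2^{20}m$.

We claim that two disjoint leaf-to-leaf paths $aa'$ and $bb'$ of $\sigma$ that avoid $\Gamma$ are also disjoint in $\sigma'$.
Let $u$ and $v$ be the vertices of these paths that are closest to each other.
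For each interior vertex $w\ne u$ of $aa'$, choose a leaf within distance $18$ of $w$ in the component of $\sigma-w$ that contains neither $a$ nor $a'$.
This is possible because $w$ is not deep.
List these leaves in order along the path, preceded by $a$ and followed by $a'$, as $a_0,a_1,\dots$.
Consecutive leaves are at distance at most $18+2+18=38$.
None is used by the family, since each lies within distance $18$ of an internal vertex outside $\Gamma$.
Construct $b_0,b_1,\dots$ in the same way, skipping $v$.

In $\sigma$, any edge between $u$ and $v$ separates all the $a_i$ from all the $b_j$.
In $\sigma'$, the paths $a_ia_{i+1}$ cover the path $aa'$, and the paths $b_jb_{j+1}$ cover the path $bb'$.
If $aa'$ and $bb'$ met in $\sigma'$, some $a_i,a_{i+1},b_j,b_{j+1}$ would form a short conflict on unused leaves.
This contradicts maximality and proves the claim.

Partition the leaves according to the components of $\sigma-\Gamma$.
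By the claim, every four leaves in one block have the same restriction in $\sigma$ and $\sigma'$, so the two topologies agree on that block.
Also by the claim, different blocks span disjoint subtrees of $\sigma'$.
The partition is thus an agreement forest with at most $2|\Gamma|+1$ blocks.
We conclude that $d\le2|\Gamma|\le d/2+2^{21}m$.
\end{proof}

\begin{Lemma}
If $\tree$ is regular and $\tree'$ is arbitrary, then $D(\tree,\tree')\ge c\,d(\tau,\tau')$.
\label{lem:top}
\end{Lemma}

\begin{proof}
Assume $\tau\ne\tau'$.
While the topologies have a common cherry, delete its two leaves and regard their neighbor as a new leaf in both.
Since $\tau\ne\tau'$, this ends with topologies $\sigma,\sigma'$ on at least four leaves.
TBR moves on the reduced trees lift to the original ones, so $d(\sigma,\sigma')\ge d(\tau,\tau')$.
Each leaf $x$ of $\sigma$ is the root of a pendant subtree of $\tau$, and of a pendant subtree of $\tau'$ with the same leaves.
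Let $Y_x$ be the reconstruction at $x$, with matrix $A_x$ under $\tree$.

List the conflicts given by Lemma~\ref{lem:conflicts}.
If the $j$th one is $a,a',b,b'$, put $Z_j=(Y_a,Y_{a'},Y_b,Y_{b'})$.
Exchanging $b$ and $b'$ if necessary, some edge of $\sigma'$ separates $a,b$ from $a',b'$.
Let $\mathcal E$ be an event that fixes $Z_1,\dots,Z_{j-1}$ and is possible under both trees.
It prescribes $Y_x$ for certain leaves $x$ other than $a,a',b,b'$.
Arrange the conditional law of $Z_j$ as a $q^2\times q^2$ matrix, with rows indexed by $(Y_a,Y_b)$ and columns by $(Y_{a'},Y_{b'})$.
Call it $F$ under $\tree$ and $F'$ under $\tree'$.

The usual rank bound for such matrices \citep{allman2008} persists under this conditioning.
Under $\tree'$, the variables $Y_x$ on the two sides of the separating edge are independent given the state at one of its endpoints.
They remain so given $\mathcal E$, which is the intersection of one event from each side.
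Thus $F'$ has rank at most $q$, and is singular.

Now work under $\tree$.
Let $u$ and $v$ be the closest vertices of the paths $aa'$ and $bb'$ in $\sigma$.
The four variables are independent given $X_u$, $X_v$ and $\mathcal E$, so
\[
F=(B_a\otimes B_b)^{\top}\diag(\mu)\,(B_{a'}\otimes B_{b'}).
\]
Here $\mu(i,i')=\PP(X_u=i,X_v=i'\mid\mathcal E)$ and $B_a(i,y)=\PP(Y_a=y\mid X_u=i,\mathcal E)$.
The matrix $B_{a'}$ is defined likewise, and so are $B_b,B_{b'}$ with $v$ in place of $u$.
By \eqref{eq:K}, changing the states at $u$ and $v$ changes \eqref{eq:joint} by a bounded factor.
Hence $\mu\ge c$.

Given $\mathcal E$, the states along the path from $u$ to $a$ form a Markov chain.
Its transition matrix along an edge of length $t$ into a vertex $w$ is
\[
\diag(M_th)^{-1}M_t\diag(h),
\]
where $h(i)$ is the probability, given $X_w=i$, of the part of $\mathcal E$ that concerns leaves beyond $w$.
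If $w=a$, then $h\equiv1$.
Otherwise $h$ is a product of two vectors of the form $M_sh'$, with $s\ge f$ and $h'$ nonnegative and nonzero.
By \eqref{eq:K}, $\max h\le(\kappa/\varepsilon)^2\min h$.
Each transition matrix is therefore well conditioned.
So is $B_a$, which is a product of at most $38$ of them and $A_a$.
The same holds for $B_{a'}$, $B_b$ and $B_{b'}$.

It follows that $F$ is well conditioned, and so is at distance at least $c$ from the singular matrix $F'$.
Lemma~\ref{lem:chain} now gives the result.
\end{proof}

\subsection{Lower bound for branch lengths}
\label{sec:len}

For real $q\times q$ matrices $\mathbf A=(A_1,A_2,A_3,A_4)$, define the array
\[
\Phi_t(\mathbf A)(y_1,y_2,y_3,y_4)=\sum_{i,j}A_1(i,y_1)A_2(i,y_2)M_t(i,j)A_3(j,y_3)A_4(j,y_4).
\]
It describes two noisy observations of each end of an edge of length $t$.
The next lemma says that no change in the noise can hide a change in $t$.
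The first half of its proof is the eigenvector method of \citet{chang1996} and \citet{mossel2006}.

\begin{Lemma}
Let $t\in[f,g]$ and let $A_1,\dots,A_4$ be well conditioned.
For all real matrices $\mathbf A'$ and all $t'\in[0,\infty]$,
\[
\|\Phi_t(\mathbf A)-\Phi_{t'}(\mathbf A')\|_1\ge c\min\{1,|t-t'|\}.
\]
\label{lem:stable}
\end{Lemma}

\begin{proof}
Applying $A_j^{-1}$ to the $j$th index of both arrays changes their distance by a bounded factor, so we may assume that every $A_j$ is the identity.
Call the arrays $F$ and $F'$, and let $\eta$ be their distance.
We may assume that $\eta$ is smaller than a suitable constant.

For $z\in\RR^q$, let $F[z]$ be the matrix with entries $\sum_{y_3,y_4}F(y_1,y_2,y_3,y_4)z(y_3)$.
Then $F[z]=\diag(M_tz)$, and $F'[z]=(A_1')^{\top}\Lambda_zA_2'$ with $\Lambda_z$ diagonal.
Choose bounded vectors $z_0,z_1$ with $M_tz_0=(1,\dots,1)^{\top}$ and $M_tz_1=(1,2,\dots,q)^{\top}$.
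Since $F'[z_0]=I+O(\eta)$, its three factors are invertible.
With $\Lambda=\Lambda_{z_1}\Lambda_{z_0}^{-1}$, both
\[
F'[z_1]F'[z_0]^{-1}=(A_1')^{\top}\Lambda (A_1')^{-\top}
\quad\text{and}\quad
\big(F'[z_0]^{-1}F'[z_1]\big)^{\top}=(A_2')^{\top}\Lambda (A_2')^{-\top}
\]
equal $\diag(1,\dots,q)+O(\eta)$.
Such a matrix has simple eigenvalues $i+O(\eta)$, with eigenvectors $e_i+O(\eta)$, where $e_i$ is the $i$th basis vector.
Hence there is a permutation $\gamma$ such that row $\gamma(i)$ of each of $A_1'$ and $A_2'$ is a nonzero multiple of a vector $e_i+O(\eta)$.
The same argument, with $M_t^{\top}$ in place of $M_t$, gives a permutation $\gamma'$ for $A_3'$ and $A_4'$.

Apply to each index of $F'$ the matrix $I+O(\eta)$ that sends these vectors back to the $e_i$.
This changes $F'$ by $O(\eta)$.
Comparing the entries at $(i,i,j,j)$, we find scalars $\xi_i,\zeta_j$ with
\begin{equation}
\xi_i\,M_{t'}(\gamma(i),\gamma'(j))\,\zeta_j=M_t(i,j)+O(\eta).
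\label{eq:scale}
\end{equation}
The entries of $M_t$ are at least $c$, so $t'>0$.
The largest log cross-ratio
\[
\Delta(s)=\max_{i,i',j,j'}\log\frac{M_s(i,j)M_s(i',j')}{M_s(i,j')M_s(i',j)}
\]
is unchanged by permuting or rescaling rows and columns.
Thus \eqref{eq:scale} gives $|\Delta(t)-\Delta(t')|\le C\eta$.

The number $\Delta(s)$ is the diameter of the set of columns of $M_s$ in Hilbert's projective metric.
By the theorem of \citet{birkhoff1957}, $M_s$ contracts this metric by the factor $\tanh(\Delta(s)/4)$.
For $0<s\le1$, the entries of $M_s$ lie in $[cs,1]$, because all rates are positive.
Hence, for $t_0>0$,
\[
\Delta(t_0+s)\le\tanh(\Delta(s)/4)\,\Delta(t_0)\le(1-e^{-\Delta(s)/2})\Delta(t_0)\le(1-cs)\Delta(t_0).
\]
In particular $\Delta$ is nonincreasing, and $\Delta(\infty)=0$.
Taking $t_0=\min\{t,t'\}\le g$ and $s=\min\{1,|t-t'|\}$ gives $|\Delta(t)-\Delta(t')|\ge cs\Delta(g)$.
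Finally, $\Delta(g)>0$ because $M_g$ has rank greater than one.
\end{proof}

\begin{Lemma}
Let $\tree=(\tau,t)$ be regular, let $\tree'=(\tau,t')$ have the same topology, and put $\delta_e=\min\{1,|t_e-t'_e|\}$.
Then $D(\tree,\tree')\ge c\sum_e\delta_e^2$.
\label{lem:len}
\end{Lemma}

\begin{proof}
First consider one edge $e=uv$, with $u$ internal.
Let $Y_1,Y_2$ be the reconstructions at the other two neighbors of $u$, from the subtrees that point away from $e$.
Define $Y_3,Y_4$ in the same way at $v$, or put $Y_3=Y_4=X_v$ if $v$ is a leaf.
Under $\tree$, their joint law is $\Phi_{t_e}(\mathbf A)$ with well conditioned matrices, where $\diag(\pi)$ is absorbed into $A_1$.
Under $\tree'$, it has the form $\Phi_{t'_e}(\mathbf A')$.
Lemmas~\ref{lem:stable} and~\ref{lem:chain} give
\begin{equation}
D(\tree,\tree')\ge c\,\delta_e^2.
\label{eq:one}
\end{equation}

To treat many edges at once, root $\tau$ at a leaf $o$.
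Apart from the three edges at the neighbor of $o$, every edge has the form $uv$, where $u$ is the parent of $v$ and the parent $z$ of $u$ is internal.
Call $z$ the \emph{anchor} of this edge.
An anchor has at most four edges; let $e(z)$ be one with the largest $\delta_e$.
Label the two children of each internal vertex as left and right, and label the neighbor of $o$ as left.
Divide the anchors into $2r$ classes according to label and depth modulo $r$, with $r$ as in Lemma~\ref{lem:anc}.

Fix a class $\mathcal Z$.
For $z\in\mathcal Z$ with $e(z)=uv$, define $Z_z=(Y_1,Y_2,Y_3,Y_4)$ as above, with two changes.
First, the reconstruction at $z$ is replaced by the reconstruction $Y_1$ at the sibling $u'$ of $u$, from the subtree below $u'$.
Second, from each subtree used we delete all vertices of $\mathcal Z$ and their descendants.
The roots of these subtrees are between one and three levels below $z$, so they are not deleted.
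A remaining vertex loses at most one child, and those that do have congruent depths.
Hence Lemma~\ref{lem:anc} applies, and the childless vertices are leaves of $\tau$.

Order $\mathcal Z$ by increasing depth.
The statistics that precede $Z_z$ use no leaf below $z$.
Under either tree, conditioning on them affects the process below $z$ only through the law of $X_z$.
Under $\tree$, this conditional law $\nu$ is a mixture of rows of the transition matrix on the edge above $z$, so $\nu\ge\varepsilon\pi$.
The conditional law of $Z_z$ is then $\Phi_{t_{e(z)}}(\mathbf A)$, where
\[
A_1=M_{t_{zu}}^{\top}\diag(\nu)M_{t_{zu'}}A_{u'}
\]
and $A_{u'}$ is the matrix of the reconstruction at $u'$.
This matrix is well conditioned, and so are $A_2,A_3,A_4$ as before.
Under $\tree'$, the conditional law has the form $\Phi_{t'_{e(z)}}(\mathbf A')$.
Lemmas~\ref{lem:stable} and~\ref{lem:chain} give
\[
D(\tree,\tree')\ge c\sum_{z\in\mathcal Z}\delta_{e(z)}^2.
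\]
Add these inequalities over the $2r$ classes, and use \eqref{eq:one} for the three edges without an anchor.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}

Write $d=d(\tau,\tau')$, and take a matching $\phi$ that loses at most $6d$ edges.
Define $\tree''=(\tau,t'')$ by $t''_e=t'_{\phi(e)}$ on kept edges and $t''_e=\infty$ on lost edges.
Identify the vertices of $\tau$ and $\tau'$ through $\phi$.
The product \eqref{eq:joint} for $\tree'$ is the product for $\tree''$ times at most $6d$ further factors, each at most $\kappa$.
Hence $P_{\tree'}\le\kappa^{6d}P_{\tree''}$, and Lemma~\ref{lem:len} gives
\[
D(\tree,\tree')\ge D(\tree,\tree'')-3d\log\kappa\ge c\,\rho(\tree,\tree')-3d\log\kappa.
\]
By Lemma~\ref{lem:top}, $d\le C\,D(\tree,\tree')$.
Together these prove the lower bound.

For the upper bound, identify the vertices through a matching that attains $\rho(\tree,\tree')$.
Observing the internal states can only increase the KL divergence, so
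\[
\KL(P_{\tree'},P_{\tree})\le\EE_{\tree'}\Big[\sum_{uv\in\tau'}\log K_{t'_{uv}}(X_u,X_v)-\sum_{uv\in\tau}\log K_{t_{uv}}(X_u,X_v)\Big].
\]
By \eqref{eq:K}, an edge that belongs to only one tree contributes at most $\log(\kappa/\varepsilon)$.
A common edge with lengths $t$ and $t'$ contributes the KL divergence between the two laws of its endpoint states.
This is at most the $\chi^2$ divergence
\[
\sum_{i,j}\pi(i)\pi(j)\frac{(K_{t'}(i,j)-K_t(i,j))^2}{K_t(i,j)}\le C\min\{1,(t-t')^2\},
\]
where we used that $K_s$ is bounded and Lipschitz in $s$.
Summing proves the upper bound.
The last assertion of the theorem follows from Lemma~\ref{lem:rho}(a).
\qed

\subsection{Proof of Theorem \ref{thm:law}}

Let $L$ denote the likelihood of the $\ell$ sites.
For a fixed tree $\tree'$ and $x\ge0$, Markov's inequality applied to $\sqrt{L(\tree')/L(\tree)}$ and Theorem~\ref{thm:info} give
\begin{equation}
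\PP_{\tree}\big(L(\tree')\ge e^{-x}L(\tree)\big)\le e^{x/2-\ell D(\tree,\tree')}\le e^{x/2-c\ell\rho(\tree,\tree')}.
\label{eq:markov}
\end{equation}
In the other direction, any laws $P,P'$ and event $E$ satisfy $\KL(P',P)\ge P'(E)\log(1/P(E))-\log2$, by data processing.
Therefore
\begin{equation}
P'(E)\ge\tfrac12\quad\Longrightarrow\quad P(E)\ge\tfrac14e^{-2\KL(P',P)}.
\label{eq:change}
\end{equation}

Round each branch length of $\hat\tree$ that is at most $\ell$ up to a multiple of $1/\ell$, and replace the others by $\infty$.
Call the result $\tilde\tree$.
We have $K_t\le e^{Cs}K_{t+s}$ entrywise, because $M_s(i,i)\ge e^{sQ(i,i)}$.
For $t>\ell$, we have $K_t\le1+\kappa e^{-\lambda\ell}\le e^{C/\ell}$.
By \eqref{eq:joint},
\[
L(\tilde\tree)\ge e^{-Cn}L(\hat\tree)\ge e^{-Cn}L(\tree).
\]
Moreover, $\rho(\tree,\tilde\tree)$ is at least $d(\tau,\hat\tau)$, and at least $\rho(\tree,\hat\tree)-4n/\ell$.
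Each topology carries at most $(\ell^2+2)^{2n}$ rounded trees.
A union bound in \eqref{eq:markov} shows that, for all $\tau'$, $s\ge0$ and $\ell\ge2$,
\begin{equation}
\PP_{\tree}\big(\hat\tau=\tau',\ \rho(\tree,\hat\tree)\ge s\big)\le\exp\big(C_0n\log\ell-c_0\ell\,[s+d(\tau,\tau')]\big).
\label{eq:master}
\end{equation}

(a) If $C_1$ is large and $\ell\ge C_1n\log n$, then $C_0n\log\ell\le c_0\ell/2$.
Taking $s=0$ in \eqref{eq:master} gives the upper bound on $\PP(\hat\tau=\tau')$.
By Lemma~\ref{lem:rho}(c),
\[
\PP_{\tree}(\hat\tau\ne\tau)\le\sum_{j\ge1}(2n)^{3j}e^{-c_0\ell j/2}\le e^{-c\ell}\le\tfrac12.
\]
Now take a regular $\tree'$ with topology $\tau'$ and $\rho(\tree,\tree')\le6d(\tau,\tau')$.
The last display, applied to $\tree'$, gives $\PP_{\tree'}(\hat\tau=\tau')\ge1/2$.
By Theorem~\ref{thm:info}, the KL divergence for $\ell$ sites is at most $C\ell\,d(\tau,\tau')$.
The lower bound follows from \eqref{eq:change}, after absorbing the factor $1/4$ into $C$.

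(b) If $C_1$ is large and $\ell\ge C_1\log n$, then $\sum_{j\ge0}(2n)^{3j}e^{-c_0\ell j}\le2$.
Summing \eqref{eq:master} over $\tau'$ gives, for $s\ge s_0$,
\[
\PP_{\tree}\big(\rho(\tree,\hat\tree)\ge s\big)\le2e^{C_0n\log\ell-c_0\ell s}\le e^{-c_0\ell s/2}\le\tfrac12.
\]
Let $E=\{\rho(\tree',\hat\tree)<s_0\}$.
On $E$, Lemma~\ref{lem:rho}(b) gives $\rho(\tree,\hat\tree)\ge\rho(\tree,\tree')/4\ge s_0$, which proves the upper bound on $\PP_{\tree}(E)$.
Since $\tree'$ is regular, $\PP_{\tree'}(E)\ge1/2$.
The lower bound follows from \eqref{eq:change} and Theorem~\ref{thm:info}, because $\ell\rho(\tree,\tree')\ge1$.
\qed

\bigskip

We add two remarks on the hypotheses.
The first concerns the discretized setting of \citet{roch2017}.
For symmetric models, its upper bound follows from their work and Lemma~\ref{lem:rho}.

\begin{Remark}
Suppose that the true branch lengths lie in a known finite set $G\subset[f,g]$, and that the likelihood is maximized over trees with lengths in $G$.
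Then Theorem~\ref{thm:law}(a) holds for $\ell\ge C_1\log n$, with constants that also depend on $G$.
\label{rem:grid}
\end{Remark}

\begin{proof}
For a tree $\tree'$ with lengths in $G$, let $m$ be the least number of edges that are lost or change length under a matching.
Then $m\ge d(\tau,\tau')$ and $\rho(\tree,\tree')\ge cm$.
At most $(Cn)^{3m}$ trees have a given $m$, since each arises by deleting $m$ edges and inserting $m$ weighted edges.
By \eqref{eq:markov}, for $j\ge1$,
\[
\PP\big(d(\tau,\hat\tau)\ge j\big)\le\sum_{m\ge j}(Cn)^{3m}e^{-c\ell m}\le e^{-c\ell j/2}.
\]
The lower bound is proved as before, with the new edges of $\tree'$ given lengths in $G$.
\end{proof}

The second remark rests on the loss of information about deep branches beyond the threshold, as in \citet{mossel2004}.

\begin{Remark}
For the two-state symmetric model, Theorems~\ref{thm:info} and~\ref{thm:law}(a) fail for every $g\ge g^*$.
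\end{Remark}

\begin{proof}
Attach four complete binary trees of depth $h$ to the leaves of a quartet, and give all edges length $g$.
Call this tree $\tree_h$, and obtain $\tree_h'$ by changing the central quartet.
The TBR distance between them is one.

When $2e^{-2\lambda g}\le1$, the two leaf laws of a complete binary tree, given the two root states, approach each other in total variation as $h\to\infty$ \citep{bleher1995}.
Hence $P_{\tree_h}$ and $P_{\tree_h'}$ are both within $o(1)$, in total variation, of the product of the four subtree laws.
By \eqref{eq:joint} and \eqref{eq:K}, their ratio is bounded uniformly in $h$.
It follows that $\KL(P_{\tree'_h},P_{\tree_h})\le C\|P_{\tree'_h}-P_{\tree_h}\|_1\to0$.
For fixed $h$, ML is consistent under $\tree_h'$ \citep{chang1996}.
So \eqref{eq:change} gives
\[
\limsup_{\ell\to\infty}-\frac1\ell\log\PP_{\tree_h}(\hat\tau=\tau_h')\le2\KL(P_{\tree'_h},P_{\tree_h}),
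\]
and the right side tends to zero as $h\to\infty$.
\end{proof}

\section{Applications: supertrees with optimal error exponent}

Let $\tau^*$ be a species topology on $N$ species.
We observe $k$ independent genes.
Gene $i$ has $\ell_i$ sites and is sampled on a set $\leaves_i$ of $n_i\ge4$ species.
It evolves on a regular tree with topology $\tau^*|_{\leaves_i}$ and its own unknown branch lengths.
Let $\hat\tau_i$ be its ML topology.
A \emph{TBR supertree} is a topology $\tau$ that minimizes
\begin{equation}
\sum_{i=1}^k\ell_i\,d(\hat\tau_i,\tau|_{\leaves_i}).
\label{eq:score}
\end{equation}
This is the criterion of \citet{steel2008}, with the metric and weights indicated by Theorem~\ref{thm:law}.
Define
\[
\mathcal I(\tau)=\sum_{i=1}^k\ell_i\,d(\tau^*|_{\leaves_i},\tau|_{\leaves_i}),\qquad \mathcal I^*=\min_{\tau\ne\tau^*}\mathcal I(\tau).
\]

\begin{thm}
In this setting, under Assumptions~\ref{as:model} and~\ref{as:lengths}, there is a constant $C_2$ such that the following holds whenever $\ell_i\ge C_2n_i\log n_i$ for all $i$.
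Let $\tau\ne\tau^*$.
\begin{itemize}
\item[(a)] The probability that $\tau$ is a TBR supertree is at most $e^{-c\,\mathcal I(\tau)}$.
Hence $\tau^*$ is the unique TBR supertree with probability at least $1-(2N)^Ne^{-c\,\mathcal I^*}$.
\item[(b)] There are regular gene trees with topologies $\tau|_{\leaves_i}$ that have the following property.
Consider any method, which may use all the alignments.
If it returns $\tau$ with probability at least $1/2$ under these gene trees, then it returns $\tau$ with probability at least $\frac14e^{-C\mathcal I(\tau)}$ under the true ones.
\end{itemize}
\label{thm:super}
\end{thm}

\begin{proof}
(a) Let $J=\{i:\tau|_{\leaves_i}\ne\tau^*|_{\leaves_i}\}$ and $U_i=d(\hat\tau_i,\tau^*|_{\leaves_i})$.
Genes outside $J$ contribute equally to the scores \eqref{eq:score} of $\tau$ and $\tau^*$.
By the triangle inequality, the score of $\tau$ minus that of $\tau^*$ is at least $\mathcal I(\tau)-2\sum_{i\in J}\ell_iU_i$.
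So if $\tau$ is a TBR supertree, then in particular
\begin{equation}
\sum_{i\in J}\ell_iU_i\ge\mathcal I(\tau)/3.
\label{eq:bad}
\end{equation}
Let $c_1$ be the constant in the upper bound of Theorem~\ref{thm:law}(a).
For large $C_2$, Lemma~\ref{lem:rho}(c) gives
\[
\EE e^{c_1\ell_iU_i/2}\le1+\sum_{j\ge1}(2n_i)^{3j}e^{-c_1\ell_ij/2}\le2\le e^{c_1\ell_i/12}.
\]
The genes are independent and $\sum_{i\in J}\ell_i\le\mathcal I(\tau)$.
By Markov's inequality, \eqref{eq:bad} has probability at most $e^{-c_1\mathcal I(\tau)/12}$.
The second assertion follows because there are fewer than $(2N)^N$ topologies.

(b) Apply Lemma~\ref{lem:rho}(a) to each true gene tree and the topology $\tau|_{\leaves_i}$.
By Theorem~\ref{thm:info}, the resulting law $P'$ of all the alignments and the true law $P$ satisfy $\KL(P',P)\le C\mathcal I(\tau)$.
Now use \eqref{eq:change}.
\end{proof}

For a fixed set of species, Theorem~\ref{thm:super} also gives the exact coverage condition in this model.
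If $\mathcal I^*\to\infty$ as genes are added, the TBR supertree is consistent.
Otherwise $\mathcal I(\tau)$ stays bounded for some $\tau\ne\tau^*$, and no method is consistent under both topologies for all regular branch lengths.

\begin{Remark}
The exact likelihood of the exponential model includes normalizing constants that depend on the topology \citep{bryant2009}.
Theorem~\ref{thm:super}(a) also holds for the maximizer of this likelihood, with the TBR distance and $\beta_i=\beta\ell_i\ge4\log(2n_i)$.
Indeed, each normalizing sum lies in $[1,2]$ by Lemma~\ref{lem:rho}(c).
These sums change the log-likelihood ratio of $\tau$ to $\tau^*$ by at most $|J|\log2\le\beta\mathcal I(\tau)/12$, so \eqref{eq:bad} still follows.
\end{Remark}

An \emph{RF supertree} minimizes \eqref{eq:score} with the RF distance in place of $d$.
It gives a large weight to one misplaced species in a large gene tree.
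By Theorem~\ref{thm:law}, that error has an exponent of the same order as an error in a quartet.

\begin{thm}
Let $\tau^*$ be the caterpillar with leaf order $1,\dots,N$, where $N\ge5$.
Sample one gene on all species, and $N-4$ genes on each of the sets $\{j,j+1,j+2,j+3\}$, $1\le j\le N-3$.
Under Assumptions~\ref{as:model} and~\ref{as:lengths}, there is a constant $C_3$ such that, if every gene has $\ell\ge C_3N\log N$ sites, then
\begin{align*}
\PP(\tau^*\text{ is not the unique TBR supertree})&\le e^{-cN\ell},\\
\PP(\tau^*\text{ is not an RF supertree})&\ge e^{-C\ell}.
\end{align*}
\label{thm:rf}
\end{thm}

\begin{proof}
The sampled quartets determine $\tau^*$.
Indeed, once the restriction to $1,\dots,j+2$ is known to be the caterpillar, the $j$th quartet forces $j+3$ to attach to the pendant edge of $j+2$.
Thus $\mathcal I^*\ge(N-4)\ell$, and the first bound follows from Theorem~\ref{thm:super}(a).

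Let $\tau^\circ$ be the caterpillar $2,\dots,N,1$, which is one TBR move from $\tau^*$.
By Theorem~\ref{thm:law}(a), the large gene returns $\tau^\circ$ with probability at least $e^{-C\ell}$.
Independently, all the small genes are correct with probability at least $1-N^2e^{-c\ell}\ge1/2$.
On the intersection of these events, the RF score of $\tau^*$ is $2(N-3)\ell$.
The only sampled quartet on which $\tau^\circ$ differs from $\tau^*$ is $\{1,2,3,4\}$.
So $\tau^\circ$ has the smaller score $2(N-4)\ell$.
\end{proof}

\section{Discussion and Conclusion}

For regular trees below the Kesten--Stigum threshold, we have shown that each rearrangement of a tree contributes a comparable amount of information per site.
Up to constants, this amount does not depend on how deep the rearrangement is or how far the subtree travels.
For long enough genes, the exponential model of \citet{steel2008} is therefore correct to the order of its exponent, provided that distance is measured by TBR or SPR moves.
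These distances are usually motivated by lateral transfer, but here they arise from sampling error alone.
Theorem~\ref{thm:info} also gives, for site patterns, a bound of the kind that \citet{dinh2021} assume for their tree-generating model.
Near a regular tree, the KL divergence dominates the square of the BHV distance, with a constant that is free of the number of species.

Several limitations suggest further work.
First, our constants are far from sharp and deteriorate as $f\to0$ or $g\to g^*$, so the results describe how errors scale and do not give usable sample sizes.
An interchange across a very short branch is much more likely than other moves, and a law that is uniform in $f$ would have to weight the moves.
Second, we prove Theorem~\ref{thm:law}(a) for unconstrained ML only when $\ell\ge C_1n\log n$.
Remark~\ref{rem:grid} suggests that this condition comes from our union bound over branch lengths.
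Finally, our genes share the species topology and evolve under a known model with equal rates across sites.
Under the multispecies coalescent, gene trees have arbitrarily short branches, and summary methods can be inconsistent at bounded sequence length \citep{roch2019}.
An error law that allows short branches would be the first step toward that setting.

\end{document}
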